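\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{{\rm d}}
\newcommand{\T}{{\rm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xe}{X^{(\epsilon)}}
\newcommand{\Pe}{P^{(\epsilon)}}
\newcommand{\Ze}{Z^{(\epsilon)}}
\newcommand{\Oe}{\mathcal{O}(\epsilon^{1/2})}
\newcommand{\intn}{\int_{t_n}^{t_{n+1}}}

\begin{document}

\title{Robust ensemble Kalman parameter estimation:\\ a proof without averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble Kalman filter for a drift parameter acquires a bias when its data are driven by physical rather than mathematical Brownian motion. Reich showed that subsampling, or an explicit correction, removes this bias in the limit of infinite scale separation. The correction comes from the limit of an iterated integral, which earlier proofs find by evaluating a time average of the fast variable. We give a proof in which no such average is evaluated. The integrand is split into two parts. One is an exact differential, and for the other the singular term vanishes identically. The argument gives convergence in every $L^q$, with rate one half in the scale parameter.

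\medskip\noindent
\textbf{Keywords:} parameter estimation, ensemble Kalman filter, multi-scale data, physical Brownian motion, iterated integrals
\end{abstract}

\section{Introduction}

This note concerns the estimation of a drift parameter from data that satisfy the assumed stochastic differential equation (SDE) only on coarse time scales. Likelihood-based estimators contain an integral against the data, and this integral need not converge to the right value when the data do. Known remedies include subsampling \cite{PPS09}, rough path corrections \cite{DFM16,CNNR21} and filtering of the data \cite{AGPSZ23}. Reich \cite{Reich22} examines them for the ensemble Kalman--Bucy filter (EnKBF) and a linear two-scale model in the plane. His main result has two parts. The iterated integrals of the data converge to their It\^o counterparts plus an explicit matrix \cite[Proposition~2]{Reich22}. Consequently, the subsampled and the corrected EnKBF converge to the corresponding filters driven by ideal data \cite[Proposition~3]{Reich22}. We give a simpler, self-contained proof of this result.

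The difficulty lies in the first part, for which Reich summarises an argument of Friz, Gassiat and Lyons \cite{FGL15}; see also \cite[Section~3.4]{FH20}. An integration by parts leaves the matrix
\begin{equation}\label{eq:average}
\frac1\epsilon\int \Pe_t(\Pe_t)^\T\,\dd t ,
\end{equation}
where $\Pe_t$ is the fast variable and $\epsilon$ the scale parameter. Its limit is found in \cite{FGL15} by rescaling time, computing the invariant law and applying the ergodic theorem, extended to quadratic observables. Rates are obtained there, and in \cite[Lemma~2]{BCF17}, by bounding the variance of (\ref{eq:average}) with Wick's formula. Hottovy, McDaniel, Volpe and Wehr \cite{HMVW15} treat the same quantity for state-dependent friction. They apply It\^o's formula to the tensor square of the momentum, solve the resulting Lyapunov equation and estimate the remainders. Their method also avoids ergodicity, and it is the closest to ours.

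We keep the integration by parts from \cite{FGL15}, but use it only for integrands from which (\ref{eq:average}) drops out, through the identity $p^\T Sp=0$ for skew-symmetric $S$. Every linear integrand differs from one of these by an exact differential. That exact differentials have Stratonovich limits is classical, and it is noted in both \cite{FGL15} and \cite{Reich22}. What appears to be new is that these two easy cases already prove the result. The only information needed about the law of $\Pe_t$ is that $\Pe_t$ is small.

Section~\ref{sec:EnKF} sets up the estimators, and Section~\ref{sec:multi} contains the proof. Section~\ref{sec:example} carries out the splitting for the test problem of \cite{Reich22}, and Section~\ref{sec:conclusions} comments on the scope of the argument.

\section{Ensemble Kalman estimators}\label{sec:EnKF}

The task in \cite{Reich22} is to estimate the scalar $\theta$ in the drift $\theta Ax$. Ideal data correspond to $\theta=1$ and solve
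\begin{equation}\label{eq:ideal}
\dd X^\dagger_t=AX^\dagger_t\,\dd t+\gamma^{1/2}\dd W^\dagger_t .
\end{equation}
Here $\gamma>0$, $W^\dagger$ is a standard Brownian motion in $\mathbb R^2$, and the eigenvalues of $A\in\mathbb R^{2\times2}$ have negative real parts. We assume that $X_0^\dagger$ has moments of all orders. In \cite{Reich22} the matrix $A$ is also normal and $X^\dagger$ is stationary; neither property is needed below.

Fix a step-size $\Delta t>0$ and put $t_n=n\Delta t$. For a data path $X$ and a matrix $G\in\mathbb R^{2\times 2}$, write $X_{s,t}=X_t-X_s$ and
\begin{equation}\label{eq:integrals}
J_n(G)=\intn (GX_t)^\T\dd X_t,\qquad
\mathbb X_{t_n,t_{n+1}}=\intn X_{t_n,t}\otimes\dd X_t ,
\end{equation}
where $a\otimes b=ab^\T$ and stochastic integrals are taken in the It\^o sense. A superscript $\dagger$ or $(\epsilon)$ will indicate which data are used.

The prior is represented by a random variable $\Theta_0$ of finite variance, independent of the data. Let $\mu_n$ and $\sigma_n$ be the mean and variance of $\Theta_n$ given the data. The discrete-time mean-field EnKBF schemes in question have the common form
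\begin{equation}\label{eq:scheme}
\Theta_{n+1}=\Theta_n+u_n-\frac{\kappa_n}{2}(\Theta_n+\mu_n),
\end{equation}
with
\begin{equation}\label{eq:gain}
K_n=\frac{\sigma_n(AX_{t_n})^\T}{\gamma+\Delta t\,\sigma_n|AX_{t_n}|^2},
\qquad \kappa_n=\Delta t\,K_nAX_{t_n}.
\end{equation}
The \emph{subsampled} scheme and the \emph{high-frequency} scheme, equations (20) and (30) of \cite{Reich22}, are given respectively by
\begin{equation}\label{eq:inputs}
u_n=K_nX_{t_n,t_{n+1}}\qquad\text{and}\qquad u_n=\frac{\sigma_n}{\gamma}J_n(A).
\end{equation}

\section{Two-scale data}\label{sec:multi}

For $0<\epsilon\le1$, let the data now be generated by
\begin{subequations}\label{eq:twoscale}
\begin{align}
\dd\Xe_t&=A\Xe_t\,\dd t+\frac{\gamma^{1/2}}{\epsilon}M\Pe_t\,\dd t,\label{eq:slow}\\
\dd\Pe_t&=-\frac1\epsilon M\Pe_t\,\dd t+\dd W^\dagger_t,
\end{align}
\end{subequations}
where $\Xe_0=X_0^\dagger$, the initial values are independent of $W^\dagger$, and
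\[
M=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix},\qquad\beta\in\mathbb R .
\]
Eliminating the singular drift gives
\begin{equation}\label{eq:sum}
\dd\Xe_t=A\Xe_t\,\dd t+\gamma^{1/2}\dd W_t^\dagger-\gamma^{1/2}\dd\Pe_t .
\end{equation}

We write $U=\mathcal O(\epsilon^a)$ if $\|U\|_{L^q}\le c_q\epsilon^a$ for every $q<\infty$. The constants $c_q$ are independent of $\epsilon$ and, unless stated otherwise, of $t$ and $n$. Orders multiply, by the Cauchy--Schwarz inequality. They are also preserved by integration over one time step. Indeed, for continuous adapted $U_t$ and $q\ge2$, the Minkowski and Burkholder--Davis--Gundy inequalities \cite[Theorem~3.3.28]{KS91} give
\begin{equation}\label{eq:rule}
\Big\|\intn U_t\,\dd t\Big\|_{L^q}+\Big\|\intn U_t^\T\dd W^\dagger_t\Big\|_{L^q}
\le c_{q,\Delta t}\,\sup_t\|U_t\|_{L^q}.
\end{equation}
We assume $\Pe_0=\Oe$. This includes both $\Pe_0=0$ and the stationary choice $\Pe_0\sim{\rm N}(0,\frac\epsilon2I)$.

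We begin with the usual bounds on the paths,
\begin{equation}\label{eq:paths}
\Pe_t=\Oe,\qquad X_t^\dagger=\mathcal O(1),\qquad \Xe_t-X_t^\dagger=\Oe .
\end{equation}
Since $e^{-sM}$ is $e^{-s}$ times a rotation, the integral in
\[
\Pe_t=e^{-tM/\epsilon}\Pe_0+\int_0^te^{-(t-s)M/\epsilon}\,\dd W_s^\dagger
\]
is a centred Gaussian with covariance at most $\frac\epsilon2I$. This gives the first bound. The second follows in the same way, because $e^{tA}$ decays exponentially. Finally, by (\ref{eq:ideal}) and (\ref{eq:sum}), the process $R_t=\Xe_t-X_t^\dagger+\gamma^{1/2}\Pe_t$ solves $\dot R_t=AR_t-\gamma^{1/2}A\Pe_t$. Hence
\[
R_t=\gamma^{1/2}\Big(e^{tA}\Pe_0-\int_0^te^{(t-s)A}A\Pe_s\,\dd s\Big)=\Oe ,
\]
which gives the third bound.

We can now identify the limits of the integrals (\ref{eq:integrals}).

\begin{proposition}\label{prop:integrals}
For every $G\in\mathbb R^{2\times2}$,
\begin{equation}\label{eq:J}
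J_n^{(\epsilon)}(G)=J_n^\dagger(G)+\frac{\gamma\Delta t}{2}\tr(GM)+\Oe .
\end{equation}
In particular,
\begin{equation}\label{eq:XX}
\mathbb X^{(\epsilon)}_{t_n,t_{n+1}}=\mathbb X^\dagger_{t_n,t_{n+1}}+\frac{\gamma\Delta t}{2}M+\Oe .
\end{equation}
\end{proposition}

\begin{proof}
The path $\Xe$ is continuously differentiable, so it obeys ordinary calculus.

\smallskip\noindent
\emph{(i) Suppose that $G$ is symmetric.} The chain rule for $\Xe$ and It\^o's formula for $X^\dagger$ give
\begin{align*}
J_n^{(\epsilon)}(G)&=\tfrac12\big[(\Xe_t)^\T G\Xe_t\big]_{t_n}^{t_{n+1}},\\
J_n^\dagger(G)&=\tfrac12\big[(X_t^\dagger)^\T GX_t^\dagger\big]_{t_n}^{t_{n+1}}-\frac{\gamma\Delta t}{2}\tr G .
\end{align*}
The brackets differ by $\Oe$, by (\ref{eq:paths}). Since $M-I$ is skew-symmetric, $\tr G=\tr(GM)$, and (\ref{eq:J}) follows.

\smallskip\noindent
\emph{(ii) Suppose that $GM$ is skew-symmetric.} Then $(\Pe_t)^\T GM\Pe_t=0$, so the singular term of (\ref{eq:slow}) does not contribute to $(\Pe_t)^\T G\,\dd\Xe_t$. Integration by parts, (\ref{eq:rule}) and (\ref{eq:paths}) therefore yield
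\[
\intn(G\Xe_t)^\T\dd\Pe_t=\big[(\Pe_t)^\T G\Xe_t\big]_{t_n}^{t_{n+1}}-\intn(\Pe_t)^\T GA\Xe_t\,\dd t=\Oe .
\]
By (\ref{eq:sum}),
\[
J_n^{(\epsilon)}(G)=\intn(G\Xe_t)^\T\big(A\Xe_t\,\dd t+\gamma^{1/2}\dd W_t^\dagger\big)+\Oe .
\]
Replacing $\Xe$ by $X^\dagger$ changes this integral by $\Oe$, again by (\ref{eq:rule}) and (\ref{eq:paths}), and turns it into $J_n^\dagger(G)$. Since $\tr(GM)=0$, this is (\ref{eq:J}).

\smallskip\noindent
\emph{(iii) General $G$.} Case (ii) applies to
\begin{equation}\label{eq:N}
N=\begin{pmatrix}\beta&1\\-1&\beta\end{pmatrix},\qquad\text{because}\qquad
NM=(1+\beta^2)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
Case (i) applies to $G-\frac12(G_{12}-G_{21})N$. As (\ref{eq:J}) is linear in $G$, it holds for all $G$.

\smallskip
For $G=e_je_i^\T$ we have $\tr(GM)=M_{ij}$, and $J_n(G)$ is the $(i,j)$ entry of $\mathbb X_{t_n,t_{n+1}}+X_{t_n}\otimes X_{t_n,t_{n+1}}$. The last term differs by $\Oe$ between the two data paths, which proves (\ref{eq:XX}).
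\end{proof}

Taking $G=A$ in (\ref{eq:J}) shows what must be subtracted from the high-frequency scheme. The \emph{corrected} scheme is (\ref{eq:scheme})--(\ref{eq:gain}) with
\begin{equation}\label{eq:corrected}
u_n=\frac{\sigma_n}{\gamma}\Big(J_n(A)-\frac{\gamma\Delta t}{2}\tr(AM)\Big).
\end{equation}
This is equation (74) of \cite{Reich22}, where $\tr(AM)$ is written as $A^\T:M$.

\begin{proposition}\label{prop:filters}
Let $\Theta_n^{(\epsilon)}$ and $\Theta_n^\dagger$ start from the same $\Theta_0$ and be driven by $\Xe$ and $X^\dagger$, respectively. Suppose that either
\begin{enumerate}
\item[(a)] both follow the subsampled scheme, or
\item[(b)] $\Theta_n^{(\epsilon)}$ follows the corrected scheme and $\Theta_n^\dagger$ the high-frequency scheme.
\end{enumerate}
Then, with constants that may depend on $\Delta t$ and $n$,
\[
\mu_n^{(\epsilon)}-\mu_n^\dagger=\Oe,\qquad\sigma_n^{(\epsilon)}-\sigma_n^\dagger=\Oe,
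\]
and $\|\Theta_n^{(\epsilon)}-\Theta_n^\dagger\|_{L^q}\le c\,\epsilon^{1/2}$ for each $1\le q<\infty$ with $\Theta_0\in L^q$.
\end{proposition}

\begin{proof}
Taking the mean of (\ref{eq:scheme}) given the data, and subtracting it, shows that
\begin{equation}\label{eq:affine}
\Theta_n=\mu_n+\rho_n(\Theta_0-\mu_0),\qquad\sigma_n=\rho_n^2\sigma_0,
\end{equation}
where $\rho_0=1$ and
\begin{equation}\label{eq:recursion}
\mu_{n+1}=(1-\kappa_n)\mu_n+u_n,\qquad\rho_{n+1}=(1-\kappa_n/2)\rho_n .
\end{equation}
Call $U^{(\epsilon)}$ and $U^\dagger$ \emph{close} if $U^\dagger=\mathcal O(1)$ and $U^{(\epsilon)}-U^\dagger=\Oe$. Closeness is preserved by sums and products. It is also preserved by reciprocals of quantities bounded below by $\gamma$, since $|a^{-1}-b^{-1}|\le\gamma^{-2}|a-b|$ for $a,b\ge\gamma$.

The two versions of each $X_{t_n}$ are close by (\ref{eq:paths}). The bracket in (\ref{eq:corrected}), evaluated on $\Xe$, is close to $J_n^\dagger(A)$ by (\ref{eq:rule}) and (\ref{eq:J}). One step of (\ref{eq:recursion}) combines these inputs with $\mu_n$ and $\rho_n$ using only the three operations above. By induction, the two versions of $\mu_n$ and of $\rho_n$ are close. The claims now follow from (\ref{eq:affine}) and the independence of $\Theta_0$ from the data.
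\end{proof}

Propositions~\ref{prop:integrals} and~\ref{prop:filters} contain Propositions~2 and~3 of \cite{Reich22}, so the proof of the main result is complete. The remaining material is supplementary.

\begin{remark}
The proof in \cite{Reich22} uses the identity $\sigma_n^{(\epsilon)}=\sigma_n^\dagger$. This is exact under the approximation, made earlier in that paper, which replaces $|AX_{t_n}|^2$ by a constant. For the gain (\ref{eq:gain}) it holds in general only in the limit. The induction above applies with or without that approximation.
\end{remark}

\begin{remark}\label{rem:general}
The proof extends to any dimension $d$ and any $M$ whose eigenvalues have positive real parts, which is the class considered in \cite{FGL15}. Put $\Sigma=\int_0^\infty e^{-sM}e^{-sM^\T}\dd s$, so that $M\Sigma+\Sigma M^\T=I$, and replace $M$ by $2M\Sigma$ in (\ref{eq:J}), (\ref{eq:XX}) and (\ref{eq:corrected}). The bounds (\ref{eq:paths}) persist, since $e^{-sM}$ decays exponentially. Cases (i) and (ii) are unchanged, because $2\tr(GM\Sigma)$ equals $\tr G$ in the first and $0$ in the second. They cover subspaces of dimensions $d(d+1)/2$ and $d(d-1)/2$. If $G$ lies in both, then $GM+M^\T G=0$, so $e^{-sM^\T}Ge^{-sM}$ is constant in $s$, and letting $s\to\infty$ gives $G=0$. The two subspaces therefore span $\mathbb R^{d\times d}$. This last step is the standard uniqueness argument for the Lyapunov equation, and it is where our proof meets that of \cite{HMVW15}.
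\end{remark}

\subsection{Filtered data}

The calculation in case (ii) also covers the data filter of \cite{AGPSZ23}, in the form used in \cite{Reich22}:
\[
\dd Z_t=\delta^{-1}(X_t-Z_t)\,\dd t+\sqrt2\,\delta_{\rm noise}\,\dd V_t .
\]
Here $\delta>0$ is fixed, $\delta_{\rm noise}\in\{0,1\}$, and $V$ is an independent Brownian motion. We use the same $V$ and the same deterministic $Z_0$ for both data paths. Then $Z_t^\dagger=\mathcal O(1)$ and
\[
\Ze_t-Z_t^\dagger=\delta^{-1}\int_0^te^{-(t-s)/\delta}(\Xe_s-X_s^\dagger)\,\dd s=\Oe .
\]
The differential $\dd\Ze_t$ has no term singular in $\epsilon$ and no covariation with $\Pe$. Integration by parts thus gives $\intn(A\Ze_t)^\T\dd\Pe_t=\Oe$, and (\ref{eq:sum}) yields
\[
\intn(A\Ze_t)^\T\dd\Xe_t=\intn(AZ_t^\dagger)^\T\dd X_t^\dagger+\Oe .
\]
The filtered integrals therefore need no correction.

\section{Worked example}\label{sec:example}

The experiments in \cite{Reich22} use $\gamma=1$, $\beta=2$ and
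\[
A=-\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}=-\frac32I+\frac12N,
\]
with $N$ as in (\ref{eq:N}). The part $\frac12N$ causes no bias. The part $-\frac32I$ contributes its It\^o--Stratonovich correction, so that
\[
J_n^{(\epsilon)}(A)=J_n^\dagger(A)-\tfrac32\Delta t+\Oe .
\]
Without the correction, the high-frequency scheme is thus off by $-\frac32\sigma_0\Delta t$ after one step, in the limit $\epsilon\to0$. The Stratonovich correction for $A$ itself is $\frac12\Delta t\tr A=-\frac12\Delta t$, which accounts for only a third of the shift in $J_n(A)$.

\section{Conclusions}\label{sec:conclusions}

The bias of the EnKBF under the data (\ref{eq:twoscale}) is the It\^o--Stratonovich correction of a single quadratic form, obtained by subtracting a multiple of $N$ from $A$. This reduces the robustness result of \cite{Reich22} to the chain rule, It\^o's formula for a quadratic function and one integration by parts. The limit of (\ref{eq:average}) is never computed, and the rate $\epsilon^{1/2}$, known from \cite{FGL15} for data without the drift $Ax$, needs no separate variance calculation.

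As in \cite{Reich22}, the limits are taken on a fixed time grid. We have not addressed convergence in H\"older rough path metrics, for which see \cite{FGL15}. The formal analysis of the limit $\Delta t\to0$ in \cite[Proposition~1]{Reich22} concerns ideal data only, and it is neither used nor reproved here.

\end{document}
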